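\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb,enumitem}
\DeclareMathOperator{\eco}{e-conv}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\gph}{gph}
\newcommand{\Keco}{K\text{-}\eco}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ef}{\mathcal{E}_f}

\begin{document}

\title{Set-valued evenly convex functions: short proofs of the characterization and biconjugation theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Short proofs for set-valued evenly convex functions}
\institute{}
\maketitle

\begin{abstract}
Fajardo characterized evenly convex set-valued functions between locally convex spaces by means of their e-affine minorants, and derived a theorem of Fenchel--Moreau type for the c-conjugate. We prove both results directly from the definitions. The characterization is obtained by intersecting two open half-spaces. One identity for Minkowski sums then shows that the biconjugate of any set-valued function is the supremum of its e-affine minorants. No intermediate classes of minorants and no support functions are needed. The original statement of the biconjugation theorem fails for some functions that take the whole space as a value once the ordering cone is added. We prove it in every case in which it is true, and give a version that holds for all functions.
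\keywords{Evenly convex sets \and set-valued functions \and c-conjugation \and Fenchel--Moreau theorem}
\end{abstract}

\section{Introduction}\label{sec1}

Following Fenchel \cite{Fen}, an intersection of open half-spaces is called \emph{evenly convex}, or e-convex. Extended real-valued functions with an e-convex epigraph were studied by Rodr\'iguez and Vicente-P\'erez \cite{RV}. Mart\'inez-Legaz and Vicente-P\'erez \cite{MV} represented the proper ones as suprema of e-affine functions, which are affine functions restricted to open half-spaces, and built the corresponding \emph{c-conjugation} within the general scheme of Moreau \cite{Mor}. Another conjugation for the same class, which treats affine minorants and open half-space valley functions as separate building blocks, appears in \cite{VMV}.

For closed convex set-valued functions, a Fenchel--Moreau theorem is due to Hamel \cite{Ham}. Fajardo \cite{Faj} carried even convexity over to that setting. Her main results are the characterization by e-affine minorants \cite[Theorem 4]{Faj} and the biconjugation theorem that rests on it \cite[Theorems 5 and 6]{Faj}. The characterization is reached through three earlier theorems, on $M_f$-affine and $\mathcal C$-affine minorants. For the biconjugation theorem, the conjugate and the biconjugate are computed in terms of a support function and of a second function recording whether a supremum is attained, with separate cases for its two values. The characterization is then applied both to the function and to its biconjugate. We know of no other proof of these results.

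In this paper we replace that chain by two short, independent arguments. The first shows that a point outside the e-convex hull of the epigraph is cut off by an e-affine minorant made of at most two of the half-spaces that define the hull. The second works with the \emph{set of strict upper bounds} of a linear functional on the graph, instead of its supremum. These bounds are exactly the constant terms of the e-affine minorants, so the question of attainment never arises, and one formula gives the conjugate, its domain and the biconjugate.

Several ingredients have precedents. Describing the graph by half-spaces and then disposing of the vertical ones is the classical plan; for closed convex set-valued functions it is suggested in \cite[Remark 5.9]{HHLRS}. We find a first non-vertical half-space in the usual way, as is done in \cite[Theorem 1]{Faj}. That a biconjugate is a supremum of elementary minorants is a general principle for scalar conjugations \cite{Mor}, and one inclusion of our set-valued version occurs within the proof of \cite[Theorem 5]{Faj}. None of these results is used in our proofs.

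One statement has to be corrected. Theorems 5 and 6 of \cite{Faj} carry no properness assumption, and in that generality they are false (Example \ref{ex}). Theorem \ref{th3} determines exactly when their conclusions hold. It also shows that both become true for every function if the biconjugate is evaluated only on the e-convex hull of the domain.

Section \ref{sec2} fixes the notation. The characterization is proved in Section \ref{sec3}, and the biconjugation theorem in Section \ref{sec4}.

\section{Preliminaries}\label{sec2}

The setting and the definitions are those of \cite{Faj}. Throughout, $X$ and $Z$ are nontrivial real separated locally convex spaces with duals $X^*$ and $Z^*$, and $K$ is a convex cone with $\{0\}\subsetneq K\subsetneq Z$. We put
\[
K^*:=\{z^*\in Z^*:\langle k,z^*\rangle\le 0\text{ for all }k\in K\}
\]
and $W:=X^*\times X^*\times(K^*\setminus\{0\})\times\R$. We assume $K^*\ne\{0\}$, since otherwise there are neither e-affine functions nor dual variables; Remark \ref{rem} covers that degenerate case.

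Sums of subsets of $Z$ are Minkowski sums, so that $A+\emptyset=\emptyset$. The set $-A$ is $\{-a:a\in A\}$, with the two exceptions $-Z:=\emptyset$ and $-\emptyset:=Z$, and $A-B$ means $A+(-B)$. Thus $-(-A)=A$ for every $A$, and $-A$ is empty only for $A=Z$.

A pair $\ell=(x^*,z^*)\in X^*\times Z^*$ acts on $X\times Z$ by $\ell(x,z):=\langle x,x^*\rangle+\langle z,z^*\rangle$. For $y^*\in X^*$ and $\alpha,\beta\in\R$ we write
\[
[\ell<\beta]:=\{(x,z):\ell(x,z)<\beta\},\qquad
H^-_{y^*,\alpha}:=\{x:\langle x,y^*\rangle<\alpha\}.
\]
Zero functionals are allowed; they give the empty set or the whole space. A set is \emph{e-convex} if it is the intersection of a possibly empty family of open half-spaces, and $\eco A$ is the smallest e-convex set containing $A$. For $A\subseteq X\times Z$, this hull is therefore the intersection of all the sets $[\ell<\beta]$ that contain $A$.

Let $f:X\to\mathcal P(Z)$, where $\mathcal P(Z)$ is the power set of $Z$. We use the notation
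\begin{align*}
\dom f&:=\{x:f(x)\ne\emptyset\}, & \gph f&:=\{(x,z):z\in f(x)\},\\
f_K(x)&:=f(x)+K, & \epi_K f&:=\gph f_K,
\end{align*}
and $M_f:=\eco(\dom f)$. The function $f$ is \emph{proper} if $\dom f\neq\emptyset$ and $Z$ is not one of its values. It is \emph{$K$-e-convex} if $\epi_K f$ is e-convex. Its \emph{$K$-e-convex hull}, $\Keco f$, is the function with graph $\eco(\epi_K f)$. Hence $f$ is $K$-e-convex exactly when $\Keco f=f_K$.

Sets $A$ with $A+K=A$ are ordered by reverse inclusion. Accordingly, a function $a$ with such values is a \emph{minorant} of $f$ if $\epi_K f\subseteq\gph a$ or, equivalently, $\gph f\subseteq\gph a$. The \emph{pointwise supremum} of a family $\mathcal A$ of such functions is
\[
(\sup\mathcal A)(x):=\bigcap_{a\in\mathcal A}a(x),
\]
an empty intersection being $Z$. One says that $f$ is the pointwise supremum of $\mathcal A$ when $f_K=\sup\mathcal A$.

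\section{Characterizing $K$-e-convexity by e-affine minorants}\label{sec3}

Whenever $w=(x^*,y^*,z^*,\alpha)\in W$ is given, $\ell$ stands for $(x^*,z^*)$.

\begin{definition}
The \emph{e-affine} functions are the functions $a_{w,\beta}:X\to\mathcal P(Z)$, with $w\in W$ and $\beta\in\R$, given by
\begin{equation}\label{eaff}
\gph a_{w,\beta}=[\ell<\beta]\cap\big(H^-_{y^*,\alpha}\times Z\big).
\end{equation}
The family of e-affine minorants of $f$ is denoted by $\Ef$.
\end{definition}

In \cite{Faj} the nonempty values are written as $\{z:\ell(x,z)<0\}+\tilde z$ with $\tilde z\in Z$. This is the same class, because $\beta=\langle\tilde z,z^*\rangle$ runs through $\R$. Since $z^*\in K^*\setminus\{0\}$, every value $A$ of an e-affine function satisfies $A+K=A$ and $A\ne Z$. The choice $y^*=0$, $\alpha=1$ in \eqref{eaff} gives the graph $[\ell<\beta]$, and the choice $y^*=0$, $\alpha=0$ gives the empty graph.

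The equivalence in the next theorem is \cite[Theorem 4]{Faj}.

\begin{theorem}\label{th1}
Let $f:X\to\mathcal P(Z)$ and $F:=\Keco f$. If $F$ is proper or $F\equiv\emptyset$, then $\sup\Ef=F$. Otherwise $\Ef=\emptyset$, so that $\sup\Ef\equiv Z$. In particular, the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $f_K=\sup\Ef$.
\item $f$ is $K$-e-convex, and $f_K$ is proper, identically $\emptyset$ or identically $Z$.
\end{enumerate}
\end{theorem}

\begin{proof}
The graphs \eqref{eaff} are e-convex, so $\gph F\subseteq\gph a$ for all $a\in\Ef$. Hence $\Ef=\emptyset$ if $F$ takes the value $Z$. If $F\equiv\emptyset$, then $F\in\Ef$ and $\sup\Ef=F$.

Let $F$ be proper. As $\epi_K f$ is nonempty and stable under addition of $(0,tk)$ for all $k\in K$ and $t>0$,
\begin{equation}\label{polar}
\epi_K f\subseteq[\ell<\beta],\quad \ell=(x^*,z^*)\qquad\Longrightarrow\qquad z^*\in K^*.
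\end{equation}
Choose $x_0\in\dom F$, $z_0\in F(x_0)$ and $z_1\notin F(x_0)$. Some set $[\ell_0<\beta_0]\supseteq\gph F$ misses $(x_0,z_1)$. It contains $(x_0,z_0)$, so the second component of $\ell_0$ is nonzero, and this component lies in $K^*$ by \eqref{polar}.

Now take any $p\notin\gph F$ and a set $[\ell<\beta]\supseteq\gph F$ that misses $p$, with $\ell=(x^*,z^*)$. If $z^*\neq0$, then $[\ell<\beta]$ is the graph of a member of $\Ef$, by \eqref{polar}. If $z^*=0$, then so is
\[
[\ell_0<\beta_0]\cap[\ell<\beta]=[\ell_0<\beta_0]\cap\big(H^-_{x^*,\beta}\times Z\big).
\]
In both cases this graph misses $p$. Therefore $\sup\Ef=F$.

Finally, each of (i) and (ii) implies that $\epi_K f$ is e-convex, that is, $F=f_K$. Their equivalence is thus the case $F=f_K$ of what we have proved. \qed
\end{proof}

The other two characterizations, \cite[Theorems 2 and 3]{Faj}, are not needed below, but they follow at once. A function is \emph{$C$-affine} if its graph is $[\ell<\beta]\cap(C\times Z)$ for some $\ell\in X^*\times(K^*\setminus\{0\})$ and $\beta\in\R$. Let $\mathcal H_f$ consist of the $M_f$-affine minorants of $f$, and $\mathcal C_f$ of the minorants that are $C$-affine for some e-convex set $C\subseteq X$.

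\begin{corollary}
For every $f:X\to\mathcal P(Z)$ one has $\sup\mathcal H_f=\sup\mathcal C_f=\sup\Ef$. Hence $\Ef$ may be replaced by $\mathcal H_f$ or by $\mathcal C_f$ in Theorem \ref{th1}(i).
\end{corollary}

\begin{proof}
The graphs in each family are the sets $[\ell<\beta]\cap(C\times Z)$ with $\gph f\subseteq[\ell<\beta]$ and $\dom f\subseteq C$. The pairs $(\ell,\beta)$ are the same for the three families. In each of them $C$ runs, independently of $(\ell,\beta)$, through a nonempty collection of sets with intersection $M_f$. \qed
\end{proof}

\section{Biconjugating set-valued functions}\label{sec4}

For $\ell=(x^*,z^*)$ with $z^*\ne0$, let $\bar S_\ell(x):=\{z:\ell(x,z)\le0\}$. If $e\in Z$ satisfies $\langle e,z^*\rangle=1$, then $\bar S_\ell(x)$ is the translate of the convex cone $\bar S_\ell(0)$ by $-\langle x,x^*\rangle e$. Consequently,
\begin{equation}\label{add}
\bar S_\ell(x)+\bar S_\ell(x')=\bar S_\ell(x+x')\qquad\text{for all }x,x'\in X.
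\end{equation}

\begin{definition}[\cite{Faj}]
For $f:X\to\mathcal P(Z)$ and $w\in W$, put
\[
U_w:=\bigcup_{u\in X}\big(f(u)+\bar S_\ell(-u)\big).
\]
The \emph{c-conjugate} $f^c:W\to\mathcal P(Z)$ and the \emph{biconjugate} $f^{cc'}:X\to\mathcal P(Z)$ are
\begin{align*}
f^c(w)&:=\begin{cases}-\eco U_w&\text{if }\dom f\subseteq H^-_{y^*,\alpha},\\ \emptyset&\text{otherwise,}\end{cases}\\[1ex]
f^{cc'}(x)&:=\begin{cases}\displaystyle\bigcap_{w\in\dom f^c}\big(\bar S_\ell(x)-f^c(w)\big)&\text{if }x\in H^-_{y^*,\alpha}\text{ for all }w\in\dom f^c,\\ \emptyset&\text{otherwise.}\end{cases}
\end{align*}
\end{definition}

The next result needs no convexity or properness, and does not depend on Theorem \ref{th1}.

\begin{theorem}\label{th2}
For every $f:X\to\mathcal P(Z)$ one has $f^{cc'}=\sup\Ef$.
\end{theorem}

\begin{proof}
Fix $w\in W$, and let
\[
B_w:=\{\beta\in\R:\gph f\subseteq[\ell<\beta]\}
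\]
be the set of strict upper bounds of $\ell$ on $\gph f$. By \eqref{add}, for $x,u\in X$ and $v\in Z$,
\[
\bar S_\ell(x)+v+\bar S_\ell(-u)=v+\bar S_\ell(x-u)=\{z:\ell(x,z)\le\ell(u,v)\}.
\]
Taking the union over $(u,v)\in\gph f$, we get
\begin{equation}\label{key}
\bar S_\ell(x)+U_w=\{z:\ell(x,z)\notin B_w\}=\bigcap_{\beta\in B_w}\{z:\ell(x,z)<\beta\}.
\end{equation}
The last equality holds because any number above an element of $B_w$ belongs to $B_w$.

For $x=0$ the left-hand side of \eqref{key} is $U_w$, again by \eqref{add}. So $U_w$ is already e-convex, and $U_w\ne Z$ if and only if $B_w\ne\emptyset$. Thus $w\in\dom f^c$ if and only if $\dom f\subseteq H^-_{y^*,\alpha}$ and $B_w\ne\emptyset$, and in that case $-f^c(w)=U_w$. On the other hand, by \eqref{eaff}, $a_{w,\beta}$ is a minorant of $f$ if and only if $\dom f\subseteq H^-_{y^*,\alpha}$ and $\beta\in B_w$. Therefore
\[
(\sup\Ef)(x)=\bigcap_{w\in\dom f^c}\ \bigcap_{\beta\in B_w}a_{w,\beta}(x).
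\]
If $x\in H^-_{y^*,\alpha}$, the inner intersection is $\bar S_\ell(x)-f^c(w)$, by \eqref{key}. If not, it is empty, since $B_w\neq\emptyset$. So the right-hand side is $f^{cc'}(x)$, by definition. \qed
\end{proof}

Combining the two theorems gives the biconjugation theorem.

\begin{theorem}\label{th3}
Let $f:X\to\mathcal P(Z)$ and $F:=\Keco f$.
\begin{enumerate}[label=(\roman*)]
\item $f^{cc'}=f_K$ if and only if $f$ is $K$-e-convex and $f_K$ is proper, identically $\emptyset$ or identically $Z$.
\item $f^{cc'}=F$ if and only if $F$ is proper, identically $\emptyset$ or identically $Z$.
\item In all cases, $F(x)=f^{cc'}(x)$ for $x\in M_f$, and $F(x)=\emptyset$ for $x\notin M_f$. Hence $f$ is $K$-e-convex if and only if $f^{cc'}=f_K$ on $M_f$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem \ref{th2} we may write $f^{cc'}$ for $\sup\Ef$ in Theorem \ref{th1}. This gives (i) and (ii).

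For (iii), the e-convex set $M_f\times Z$ contains $\epi_K f$, so $F$ and $f_K$ have empty values outside $M_f$. By (ii), it remains to compare $F$ and $f^{cc'}$ on $M_f$ when $F$ takes the value $Z$. Then $\epi_K f\ne\emptyset$, $\Ef=\emptyset$ and $f^{cc'}\equiv Z$. Every set $[\ell<\beta]\supseteq\epi_K f$ has $z^*=0$, since otherwise \eqref{polar} would make it the graph of a member of $\Ef$. It is therefore of the form $H^-_{x^*,\beta}\times Z$ with $\dom f\subseteq H^-_{x^*,\beta}$, and so it contains $M_f\times Z$. Thus $F(x)=Z$ for all $x\in M_f$. \qed
\end{proof}

\begin{remark}\label{rem}
The assumption $K^*\neq\{0\}$ served only to make the function identically equal to $\emptyset$ e-affine. If $K^*=\{0\}$, all the results and proofs above remain valid for $f\not\equiv\emptyset$. For $f\equiv\emptyset$ the assumption is necessary, here as in \cite{Faj}, because $W=\emptyset$ forces $f^{cc'}=\sup\Ef\equiv Z$.
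\end{remark}

Theorems 5 and 6 of \cite{Faj} assert that $f^{cc'}=f_K$ exactly when $f$ is $K$-e-convex, and that $f^{cc'}=\Keco f$ for every $f$. The following example shows that the additional conditions in Theorem \ref{th3}(i) and (ii) cannot be dropped, even if $f$ itself is proper.

\begin{example}\label{ex}
Let $X=Z=\R$, $K=\R_+$ and
\[
f(x):=\begin{cases}(-\infty,0]&\text{if }x>0,\\ \emptyset&\text{otherwise.}\end{cases}
\]
Then $\epi_K f=(0,+\infty)\times\R$ is an open half-plane, so $f$ is $K$-e-convex. For every $w\in W$ we have $z^*<0$, so $\bar S_\ell(-1)$ is a half-line unbounded above and $U_w\supseteq f(1)+\bar S_\ell(-1)=\R$. Hence $f^c\equiv\emptyset$ and $f^{cc'}\equiv\R$, whereas $f_K(0)=(\Keco f)(0)=\emptyset$.

The $K$-e-convex function identically equal to $\R$ has the same c-conjugate as $f$. So no other definition of the second conjugation could recover both functions.

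The discrepancy with \cite{Faj} comes from the equality $\dom f^c=\dom\sigma_f$ in Lemma 3 of that paper. The support function $\sigma_f$ used there is also defined for $z^*=0$, while $f^c$ is not. In this example $\sigma_f(-1,0,0,1)=0$, although $\dom f^c=\emptyset$.
\end{example}

\end{document}
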